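# Single-Machine Sequencing with Arbitrary Independent Processing Times and General Stochastic Costs: An $O(\log n\,\log(nW))$ Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of a fixed sequence of $n$ jobs on one machine to minimize the expected total cost. The processing times are independent, and each job has its own stochastic cost function with a non-negative, non-decreasing mean. No compatibility between costs and processing times is assumed. For arbitrary processing time distributions, we give a randomized algorithm that comes within a factor $O(\log n\,\log(nW))$ of the best sequence. For bounded costs, $W$ is the ratio of the largest job cost to the optimal value, or 1 if this ratio is smaller. The factor improves to $O(\log n\,\log\log(nW))$ for distributions with increasing failure rate. It improves to $O(\log n)$ for stochastically ordered distributions, which include the exponential case. The algorithms take polynomial time, given approximate evaluations of expected costs and certain summaries of the distributions. For arbitrary distributions, no polylogarithmic factor independent of $W$ is possible unless NP has randomized quasi-polynomial algorithms.

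**Key words:** Approximation algorithms, Due dates, General processing times, Single machine, Stochastic cost functions, Stochastic scheduling

## 1. Introduction

A set $N=\{1,\dots,n\}$ of jobs, $n\ge3$, is waiting at time zero for one machine. The processing times $p_1,\dots,p_n$ are independent non-negative random variables. Completing job $j$ at time $t$ costs $f_j(t)$, where $f_j$ is a stochastic process independent of the processing times. Its mean $m_j(t)=\mathrm E[f_j(t)]$ is non-negative and non-decreasing. A sequence $\pi$ is fixed in advance, and the jobs are run in that order without preemption or idle time. We wish to minimize

$$\mathrm{ETC}(\pi)=\mathrm E\Big[\sum_{j=1}^n f_j(C_j(\pi))\Big],\tag{1.1}$$

where $C_j(\pi)$ is the completion time of job $j$. We assume that (1.1) is finite for every $\pi$ and write OPT for its minimum. The objective includes:

(a) the expected weighted number of tardy jobs, with a separate random due date for each job;

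(b) the expected weighted tardiness, or any other non-decreasing penalty for tardiness;

(c) either of these on a machine subject to independent breakdowns, after which work resumes.

Cai and Zhou (2005) solved the problem under two assumptions. The processing times are exponential with rates $\lambda_j$, and the functions $\lambda_jm_j$ can be ranked by their increments in the same order on every time interval. More general distributions head their list of topics for further research.

Here we remove both assumptions. The problem then contains deterministic weighted tardiness, which is strongly NP-hard (Lawler, 1977). We therefore ask how close to the optimum an efficient algorithm can get. The most relevant earlier work is as follows.

Pinedo (1983) and Boxma and Forst (1986) identified conditions on the weights, due dates and distributions under which simple rules are optimal for objectives such as (a) and (b).

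Van den Akker and Hoogeveen (2008) counted a job as on time if it meets its due date with a prescribed probability. They minimized the number of late jobs for several families of distributions. Trietsch and Baker (2008) extended this to stochastically ordered processing times.

Dean et al. (2008) gave constant-factor approximations, for arbitrary distributions, to the maximum expected weight completed by a common due date. Such a guarantee gives no ratio for the weight that is late.

For deterministic processing times and general costs, Bansal and Pruhs (2014) obtained the first constant factor. Cheung et al. (2017) reduced it to $4+\varepsilon$, and Antoniadis et al. (2017) gave a quasi-polynomial approximation scheme. These methods rest on the fact that the work preceding a job is described by one number. In our problem it is described by a whole distribution.

For (1.1) with random processing times, we know of no published polynomial-time guarantee better than the factor of order $n$ that follows from the rule of Lawler (1973).

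To state our results, let $U$ be a known number such that

$$\mathrm E\big[m_j(p_1+\dots+p_n)^2\big]\le U^2\quad\text{for all }j,\qquad\text{and put}\quad W=\max\{1,\,U/\mathrm{OPT}\}.\tag{1.2}$$

For bounded costs one may take the largest cost as $U$. Under the computational conventions of Section 2, we prove the following.

1. For **arbitrary** distributions, a sequence within a factor $O(\log n\,\log(nW))$ of OPT can be found in randomized polynomial time. This is $O(\log^2n)$ when $W$ is polynomial in $n$.
2. For **stochastically ordered** distributions the factor is $O(\log n)$, and (1.2) is not needed. This covers the exponential model with no condition relating the costs of different jobs.
3. For distributions with **increasing failure rate**, ordered or not, the factor is $O(\log n\,\log\log(nW))$.
4. Under a standard complexity assumption, neither of the last two bounds extends to arbitrary distributions, even for objective (a).

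The proof has two parts. First, any independent processing times can be ranked in $O(\log(1/\varepsilon))$ ways with the following property: up to an error probability $\varepsilon$, a job is stochastically smaller than the sum of any distinct jobs ahead of it, one from each ranking. Second, any $D$ rankings with this property, for sufficiently small $\varepsilon$, yield an $O(D\log n)$ approximation.

Section 2 contains the theorems and their proofs. Section 3 gives applications, and Section 4 states what remains open.

## 2. Main results

For $S\subseteq N$, let $p(S)=\sum_{i\in S}p_i$ and $F_j(S)=\mathrm E[m_j(p(S))]$, whether or not $j\in S$. Each $F_j$ is non-decreasing under inclusion. If $S_j(\pi)$ consists of job $j$ and its predecessors in $\pi$, then

$$\mathrm{ETC}(\pi)=\sum_jF_j(S_j(\pi)).$$

We assume that expected costs can be evaluated within a factor of two. That is, for any $j$ and $S$ we can obtain a number $\tilde F_j(S)$ with

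$$F_j(S)\le\tilde F_j(S)\le2F_j(S).\tag{2.1}$$

Remark 2 shows how to do this for explicitly listed distributions.

An *efficient algorithm* uses a number of evaluations, random draws and arithmetic operations that is polynomial in $n$, and meets its guarantee with probability at least $1/2$. By repeating it and keeping the sequence of least estimated cost, the failure probability can be made exponentially small at the price of a factor of two. All constants in $O(\cdot)$ are absolute.

**DEFINITION.** *Let $D$ linear orders on $N$ be given, with repetitions allowed. A set $B$ covers a set $A$ if the two are disjoint and there is a one-to-one map $\varphi:A\times\{1,\dots,D\}\to B$ such that $\varphi(j,i)$ is ahead of $j$ in the $i$th order. The jobs $\varphi(j,i)$ are called the substitutes of $j$.*

**THEOREM 1.** *Suppose that we are given $D$ linear orders and numbers $\beta\ge1$, $\eta\ge0$ such that*

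$$F_j(Z\cup A)\le\beta F_j(Z\cup B)+\eta\quad\text{for all }j,\tag{2.2}$$

*whenever $B$ covers $A$ and $Z$ is disjoint from $A\cup B$. Then an efficient algorithm finds a sequence $\pi$ with*

$$\mathrm{ETC}(\pi)\le O(\beta D\log n)\,\mathrm{OPT}+2n\eta .$$

We need two lemmas. The first applies the backward rule of Lawler (1973).

**LEMMA 1.** *One can compute in polynomial time a sequence $\pi_0$ and a number $V_0$ such that $V_0\le2\,\mathrm{OPT}$ and $\mathrm{OPT}\le\mathrm{ETC}(\pi_0)\le nV_0$.*

*Proof.* Fill the positions from the last to the first. When $S$ is the set of unplaced jobs, place a job $j\in S$ that minimizes $\tilde F_j(S)$. Let $V_0$ be the largest of these $n$ minima, so that $\mathrm{ETC}(\pi_0)\le nV_0$. The member $j$ of $S$ that comes last in an optimal sequence has $F_j(S)\le\mathrm{OPT}$. Hence each minimum is at most $2\,\mathrm{OPT}$. □

This settles the case $\mathrm{OPT}=0$, so we assume $\mathrm{OPT}>0$ from now on.

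For $u\in[0,1]^S$, a *$u$-sample* is a random subset of $S$ that contains each $j$ independently with probability $u_j$. We write $a(A)=\sum_{j\in A}a_j$. The next lemma gives a single linear test which ensures that a set is likely to be covered by a sample.

**LEMMA 2.** *Let $0<\delta\le1/2$, $L=8\ln(nD/\delta)$ and $\sigma=D(L+4\ln n)$. Given a non-empty $S\subseteq N$ and $u\in[0,1]^S$, one can compute $a\in[0,1]^S$ such that:*

(i) $\sum_{j\in S}a_ju_j\le\sigma$;

(ii) *if $A\subseteq S$ and $a(A)<1$, then $A\ne S$, and for a $u$-sample $T$ the set $T\setminus A$ covers $A$ with probability at least $1-\delta$.*

*Proof.* Let $E_{ij}$ consist of $j$ and the jobs of $S$ ahead of it in the $i$th order, and put $z_{ij}=u(E_{ij})$. Define

$$\psi(z)=\begin{cases}1,&z<L,\\4/z,&z\ge L,\end{cases}\qquad a_j=\min\Big\{1,\sum_{i=1}^D\psi(z_{ij})\Big\}.$$

As $L>4$, the function $\psi$ is non-increasing. For fixed $i$, the intervals $(z_{ij}-u_j,z_{ij}]$ are disjoint and lie in $[0,n]$. Therefore

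$$\sum_ju_j\psi(z_{ij})\le\int_0^n\psi(z)\,\mathrm dz\le L+4\ln n.$$

Summing over $i$ proves (i).

Now let $a(A)<1$. The job of $S$ that leads the first order has $a_j=1$, so $A\ne S$. Moreover, $z_{ij}\ge L$ for all $j\in A$ and all $i$, and

$$\sum_{j\in A}\sum_{i=1}^D\frac4{z_{ij}}<1.\tag{2.3}$$

List the pairs $(j,i)\in A\times\{1,\dots,D\}$ by non-decreasing $z_{ij}$. Let $z_r$ and $E_r$ belong to the $r$th pair. The first $r$ pairs contribute at least $4r/z_r$ to (2.3), so $r<z_r/4$. Each job of $A\cap E_r$ contributes at least $4/z_r$, so also $|A\cap E_r|<z_r/4$.

By the Chernoff bound,

$$\Pr(|T\cap E_r|<z_r/2)\le e^{-z_r/8}\le\delta/(nD).$$

Thus, with probability at least $1-\delta$, we have $|(T\setminus A)\cap E_r|>z_r/4>r$ for every $r$. We can then go through the pairs in the listed order and give each a substitute not used before. □

*Proof of Theorem 1.* If $D>n$, the sequence of Lemma 1 suffices. So let $D\le n$. Put

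$$\kappa=\lceil\log_2n\rceil,\quad Q=4n^2\kappa+1,\quad R=(\kappa+2)\,Q\,n(\kappa+1),\quad M=8nR,\quad\delta=\frac1{8RM}.$$

Take $\sigma$ from Lemma 2 and let $K=2\sigma$. Then $K=O(D\log n)$.

*Step 1: the search space.* For a trial value $V>0$, let $c_k=2^kV/n$ for $0\le k\le\kappa$, and let

$$\mathcal P=\Big\{x\in[0,1]^{N\times\{1,\dots,\kappa\}}:\ \sum_{j}\sum_{k=1}^\kappa c_kx_{jk}\le4V\Big\}.$$

We use the conventions $x_{j0}=1$ and $x_{j,\kappa+1}=0$.

Fix an optimal sequence $\pi^*$. When $V\ge\mathrm{OPT}$, let $k_j^*$ be the least $k\ge0$ with $c_k\ge F_j(S_j(\pi^*))$. It exists because $c_\kappa\ge V$. Let $x^*_{jk}=1$ for $k\le k^*_j$ and $x^*_{jk}=0$ otherwise. If $k_j^*\ge1$, then

$$\sum_{k=1}^{k_j^*}c_k<2c_{k_j^*}<4F_j(S_j(\pi^*)).$$

Hence $x^*\in\mathcal P$.

*Step 2: a sweep.* Given $x\in\mathcal P$, assign every job the level $k_j=\kappa+1$, and repeat the following.

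1. Put $u_j=Kx_{j,k_j}$ and $S=\{j:u_j<1\}$. If $S$ is empty, the sweep *succeeds* and ends.
2. Draw $M$ new independent $u$-samples from $S$. Say that $j\in S$ *passes* on a set $T$ if
$$\tilde F_j(S\setminus T)\le2(\beta c_{k_j-1}+\eta).\tag{2.4}$$
3. If some job of $S$ passes on all $M$ samples, lower the level of one such job by one. Otherwise the sweep *stalls* and ends.

Call one execution of items 2 and 3 a *round*. A job of level zero is not in $S$. So (2.4) is well defined, and a sweep has at most $n(\kappa+1)$ rounds.

*Step 3: the search.* Try the values $V=2^{i-1}V_0$, $i=0,\dots,\kappa+1$, in increasing order. For each value, start from $x=0$ and perform up to $Q$ sweeps. Stop the whole search at the first success.

After a stall, take the vector $a$ of Lemma 2 for the current $S$ and $u$. Define $b_{jk}=a_j$ if $j\in S$ and $k=k_j\le\kappa$, and $b_{jk}=0$ otherwise. Replace $x$ by the Euclidean projection of $x+b/(2n)$ onto $\mathcal P$. Projection onto a box with one additional linear constraint takes polynomial time. The whole search has at most $R$ rounds.

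We claim that, with probability at least $7/8$, the search succeeds at a value $V\le2\,\mathrm{OPT}$.

Consider a round with $V\ge\mathrm{OPT}$, and put

$$A=\{j\in S:k_j\le k_j^*\}.$$

This set and the vector $a$ are determined before the samples are drawn. Call the round *unlucky* if $a(A)<1$ but $T\setminus A$ fails to cover $A$ for one of the $M$ samples $T$. By Lemma 2, the probability that any round is unlucky is at most $RM\delta=1/8$. Suppose that none is.

If $a(A)<1$, then $S\setminus A$ is non-empty. Let $j$ be its last job in $\pi^*$. Then $S\setminus A\subseteq S_j(\pi^*)$ and $k_j^*\le k_j-1$. For each sample $T$, apply (2.2) with $Z=S\setminus(A\cup T)$ and $B=T\setminus A$. This gives

$$F_j(S\setminus T)\le F_j(Z\cup A)\le\beta F_j(S\setminus A)+\eta\le\beta c_{k_j-1}+\eta.$$

So $j$ passes on every sample, and the sweep does not stall.

At every stall with $V\ge\mathrm{OPT}$ we therefore have

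$$\langle b,x^*\rangle=a(A)\ge1,\qquad\langle b,x\rangle=\frac1K\sum_{j\in S}a_ju_j\le\frac12,\qquad\|b\|^2\le n.$$

Projection does not increase the distance to $x^*$. Hence the new point $x'$ satisfies

$$\|x'-x^*\|^2\le\|x-x^*\|^2+\frac{\langle b,x-x^*\rangle}n+\frac{\|b\|^2}{4n^2}\le\|x-x^*\|^2-\frac1{4n}.$$

Initially the squared distance is at most $n\kappa$, so there are fewer than $Q$ stalls at this value of $V$. By Lemma 1, the first trial value is at most OPT and the last is at least OPT. Some trial value thus lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$, and the claim follows.

*Step 4: the sequence.* If no sweep succeeds, return $\pi_0$. Otherwise draw independent uniform variables $\omega_j\in(0,1)$, independently of the search. Replay the successful sweep and fill the sequence from the back. Job $j$ takes the last vacant position in the first round that lowers it to a level $k$ with $\omega_j<Kx_{jk}$. Denote this level by $k(j)$. Every job is placed, because $u_j\ge1$ for all $j$ at the end of the sweep.

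For any round of the search, with $S$ and $u$ as at its start, put

$$T^\omega=\{j\in S:\omega_j<u_j\}.$$

Given the history of the search before that round, $T^\omega$ and the $M$ samples are independent and identically distributed. So a given job passes on all $M$ samples but fails on $T^\omega$ with probability $q^M(1-q)\le1/(M+1)$, for some $q\in[0,1]$. The probability that this happens for any job in any round is at most $nR/(M+1)\le1/8$. Suppose that it does not happen.

Consider the round in which job $j$ is placed. All jobs of $(N\setminus S)\cup T^\omega$ have been placed already, so $S_j(\pi)\subseteq S\setminus T^\omega$. Job $j$ passed on all $M$ samples, and hence passes on $T^\omega$. By (2.4),

$$F_j(S_j(\pi))\le2(\beta c_{k(j)}+\eta).\tag{2.5}$$

Finally, given the outcome of the search, $\Pr(k(j)=k)\le Kx_{jk}$ for $k\ge1$. Therefore

$$\mathrm E\Big[\sum_jc_{k(j)}\Big]\le nc_0+K\sum_j\sum_{k=1}^\kappa c_kx_{jk}\le(1+4K)V.$$

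By Markov's inequality, the sum is at most $4(1+4K)V$ with probability at least $3/4$. The three failure probabilities total at most $1/2$. Outside these failures, (2.5) and $V\le2\,\mathrm{OPT}$ yield

$$\mathrm{ETC}(\pi)\le16\beta(1+4K)\,\mathrm{OPT}+2n\eta.\qquad\square$$

*Remark 1.* The plan of either rounding a fractional point or separating it from the optimum follows Carr et al. (2000). So does the device of setting aside its large coordinates. The update in Step 3 is a form of the relaxation method of Agmon (1954), and the coefficients $a_j$ resemble the sensitivities of Langberg and Schulman (2010). The deterministic scheduling algorithms use covering inequalities for each point of time. Here no such time axis is available, and the sweep constructs one from $x$.

To apply Theorem 1, it is enough to compare tail probabilities.

**LEMMA 3.** *Suppose that, whenever $B$ covers $A$,*

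$$\Pr(p(A)>t)\le\beta\Pr(p(B)>t)+\xi\quad\text{for all real }t.\tag{2.6}$$

*Then (2.2) holds with $\eta=2\sqrt\xi\,U$. If $\xi=0$, it holds with $\eta=0$ without assumption (1.2).*

*Proof.* Conditioning on $p(Z)$ shows that (2.6) also holds for $Z\cup A$ and $Z\cup B$. By taking limits, it holds with "$\ge t$" in place of "$>t$" as well.

Put $H=m_j(p(Z\cup A))$ and $H'=m_j(p(Z\cup B))$. Each set $\{t:m_j(t)>s\}$ is a half-line or empty, so

$$\Pr(H>s)\le\beta\Pr(H'>s)+\xi.$$

If $\xi=0$, integrate over $s>0$. Otherwise use also $\Pr(H>s)\le U^2/s^2$ to obtain

$$\mathrm E[H]\le\beta\,\mathrm E[H']+\int_0^\infty\min\{\xi,U^2/s^2\}\,\mathrm ds=\beta\,\mathrm E[H']+2\sqrt\xi\,U.\qquad\square$$

We now come to the principal result. Define the quantiles

$$q_{ji}=\min\{t\ge0:\Pr(p_j>t)\le2^{-i}\},\qquad i=1,2,\dots$$

They are non-decreasing in $i$ and satisfy $\Pr(p_j>q_{ji})\le2^{-i}\le\Pr(p_j\ge q_{ji})$.

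**THEOREM 2.** *Let the processing times be independent with arbitrary distributions. Suppose that the quantiles $q_{ji}$ and a bound $U$ as in (1.2) are available.*

(i) *For every $0<\varepsilon\le1$, an efficient algorithm finds a sequence with*
$$\mathrm{ETC}(\pi)\le O(\log n\,\log(n/\varepsilon))\,\mathrm{OPT}+\varepsilon U.$$

(ii) *Without knowing $W$, an efficient algorithm finds a sequence with*
$$\mathrm{ETC}(\pi)\le O(\log n\,\log(nW))\,\mathrm{OPT}.$$

*Proof.* Let $d=\lceil\log_2(16n^3/\varepsilon^2)\rceil$. For $i=1,\dots,d$, rank the jobs by non-increasing $q_{ji}$. Take $d$ copies of the ranking for $i=1$ and three copies of each other ranking, so that $D=4d-3$. If $D>n$, we use Lemma 1 and need not construct the rankings.

Let $B$ cover $A$. For $j\in A$, let $X_j$ be the total processing time of the substitutes of $j$. We claim that

$$\Pr(p_j>t)\le\Pr(X_j>t)+2^{-d}\quad\text{for all }t.\tag{2.7}$$

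A substitute $h$ taken from ranking $i$ has $q_{hi}\ge q_{ji}$. So $\Pr(p_h>t)\ge2^{-i}$ whenever $t<q_{ji}$. There are three cases.

*Case 1:* $t<q_{j1}$. Each of the $d$ substitutes from the first ranking exceeds $t$ with probability at least $1/2$. Hence $\Pr(X_j>t)\ge1-2^{-d}$.

*Case 2:* $q_{j,i-1}\le t<q_{ji}$ for some $2\le i\le d$. Put $z=2^{-i}\le1/4$. The three substitutes from ranking $i$ give

$$\Pr(X_j>t)\ge1-(1-z)^3\ge2z\ge\Pr(p_j>t).$$

*Case 3:* $t\ge q_{jd}$. Then $\Pr(p_j>t)\le2^{-d}$.

This proves (2.7). The variables $p_j$ and $X_j$, $j\in A$, are mutually independent. Replace $p_j$ by $X_j$ for one job at a time, conditioning on the other summands. This gives (2.6) with $\beta=1$ and $\xi=(\varepsilon/4n)^2\ge n2^{-d}$. Lemma 3 then gives $2n\eta=\varepsilon U$, and (i) follows from Theorem 1.

For (ii), take $\varepsilon=\min\{1,V_0/U\}$. By Lemma 1, $\varepsilon U\le2\,\mathrm{OPT}$ and $1/\varepsilon\le nW$. □

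*Remark 2.* Suppose that each distribution is a finite list of integers with rational probabilities, and that $m_j$ is computable in polynomial time. Then (2.1) can be achieved in time polynomial in the binary input size by a standard rounding; compare Li and Shi (2014).

Build the function $t\mapsto\Pr(p(S)\ge t)$ by adding one job at a time. After each addition, round its positive values up to powers of $1+1/(2n)$. Each positive value is at least the product of the jobs' smallest positive probabilities, so the function has polynomially many steps. The total error factor is at most $(1+1/(2n))^n<2$. The formula

$$F_j(S)=m_j(0)+\sum_{t\ge1}\Pr(p(S)\ge t)\,[m_j(t)-m_j(t-1)]$$

then telescopes over each step.

The following example shows why the means of the processing times are not enough.

**EXAMPLE 1.** Let $n-1$ jobs have length one. Let the remaining job have length $n+1$ with probability $1/(n+1)$, and length zero otherwise. All means equal one. With a common due date $n$, the expected number of tardy jobs is $n/(n+1)$ if the random job is first, and $1/(n+1)$ if it is last.

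The dependence on $W$ disappears when the processing times are comparable. Recall that $X\le_{st}Y$ means $\Pr(X>t)\le\Pr(Y>t)$ for all $t$.

**THEOREM 3.** *Suppose that the jobs are given in $k$ groups, each listed in non-increasing stochastic order of processing times. Then an efficient algorithm finds a sequence with $\mathrm{ETC}(\pi)\le O(k\log n)\,\mathrm{OPT}$. Assumption (1.2) is not required.*

*Proof.* Let the $i$th order begin with the list of group $i$ and continue with the other jobs arbitrarily. A job of group $i$ is stochastically no larger than its substitute from the $i$th order. By independence, (2.6) holds with $\beta=1$ and $\xi=0$. Apply Lemma 3 and Theorem 1 with $D=k$. □

**COROLLARY TO THEOREM 3.** *For exponential processing times with arbitrary rates, and arbitrary non-negative, non-decreasing mean costs, an efficient algorithm finds a sequence within a factor $O(\log n)$ of the optimum.*

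*Proof.* Listed by non-decreasing rate, the jobs form a single group. □

We next treat distributions that need not be comparable. A random variable $X>0$ has *increasing failure rate* (IFR) if $\Pr(X>t)$ is log-concave in $t$. Examples are the constant, uniform and truncated normal distributions, and the gamma and Weibull distributions with shape at least one.

We use two classical facts (Barlow and Proschan, 1975, Chapter 4). A sum of independent IFR variables is IFR. Also, an IFR variable with mean $\mu$ has $\mathrm E[X^r]\le r!\,\mu^r$ for all integers $r\ge1$, and hence

$$\mathrm E[e^{\theta X}]\le(1-\theta\mu)^{-1}\quad\text{for }0\le\theta<1/\mu.\tag{2.8}$$

**LEMMA 4.** *Let $X_1,X_2$ be independent and IFR, let $\theta\ge0$, and put*

$$G(\theta)=\sup_{t\ge0}e^{\theta t}\Pr(X_1+X_2>t).$$

*Then $\min_i\mathrm E[e^{\theta X_i}]\le16\,G(\theta)^2$.*

*Proof.* Write $G=G(\theta)\ge1$. We may assume $\theta>0$ and $G<\infty$. The function $g_i(t)=e^{\theta t}\Pr(X_i>t)$ is log-concave, with $g_i(0)=1$ and $g_i\le G$. Let $w_i=\sup\{t\ge0:g_i(t)\ge1/e\}>0$, and suppose that $w=w_1\le w_2$.

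Let $Y_1,Y_2$ be independent exponential variables of rate $\theta$. For all real $t<w$ we have $\Pr(X_i>t)\ge e^{-1}\Pr(Y_i>t)$. Replacing one summand at a time gives, for $0\le t<w$,

$$\Pr(X_1+X_2>t)\ge e^{-2}\Pr(Y_1+Y_2>t)=e^{-2}(1+\theta t)e^{-\theta t}.$$

Thus $1+\theta w\le e^2G$. For $t>w$, log-concavity and $g_1(0)=1$ give $g_1(t)\le e^{-t/w}$. Consequently

$$\mathrm E[e^{\theta X_1}]=1+\theta\int_0^\infty g_1(t)\,\mathrm dt\le1+\theta w(G+1)\le2G(1+\theta w)\le2e^2G^2.\qquad\square$$

As in the effective bandwidth method (see Kleinberg et al., 2000), we measure a job by $\Lambda_j(\theta)=\ln\mathrm E[e^{\theta p_j}]$. Put $\Lambda_A=\sum_{j\in A}\Lambda_j$.

For an IFR job, $\Lambda_j$ increases continuously from $0$ to $\infty$. This is clear if it is finite everywhere. If its domain ends at $\bar\theta<\infty$, then the convex function $-\ln\Pr(p_j>t)$ has slope at most $\bar\theta$. So $\Pr(p_j>t)\ge e^{-\bar\theta t}$ for $t\ge0$, and $\Lambda_j(\theta)\to\infty$ as $\theta\uparrow\bar\theta$. We may therefore define $\theta_{ji}$ by

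$$\Lambda_j(\theta_{ji})=2^i,\qquad i=0,1,\dots$$

**THEOREM 4.** *Let the processing times be independent and IFR. Suppose that the numbers $\theta_{ji}$ and a bound $U$ as in (1.2) are available. Then an efficient algorithm finds a sequence with*

$$\mathrm{ETC}(\pi)\le O(\log n\,\log\log(nW))\,\mathrm{OPT}.$$

*Proof.* Put $\varepsilon=\min\{1,V_0/U\}$ and $\xi=(\varepsilon/4n)^2$. Let $d$ be the least positive integer with $4\exp(-2^d)\le\xi$. Then $d=O(\log\log(nW))$. For $i=0,\dots,d-1$, take 16 copies of the ranking by non-decreasing $\theta_{ji}$, so that $D=16d$. As in Theorem 2, it suffices to prove (2.6), now with $\beta=4$.

Let $B$ cover a non-empty set $A$, and put $\tau=\min_{j\in A}\theta_{jd}$. Fix $j\in A$ and $0\le\theta\le\tau$. We show that, for one of the rankings, all 16 substitutes $h$ of $j$ satisfy $\Lambda_h(\theta)\ge\Lambda_j(\theta)/2$.

If $\theta_{ji}\le\theta\le\theta_{j,i+1}$ with $i<d$, use ranking $i$. Then $\Lambda_h(\theta)\ge2^i$ and $\Lambda_j(\theta)\le2^{i+1}$.

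If $\theta\le\theta_{j0}$, use ranking $0$. By (2.8), $\theta_{h0}\mathrm E[p_h]\ge1/2$. Jensen's inequality and the convexity of $\Lambda_j$ give

$$\Lambda_h(\theta)\ge\theta\,\mathrm E[p_h]\ge\frac\theta{2\theta_{h0}}\ge\frac\theta{2\theta_{j0}}\ge\frac{\Lambda_j(\theta)}2.$$

Divide the substitutes into sets $B_1$ and $B_2$ by splitting each group of 16 equally. Then $\Lambda_{B_1}\ge4\Lambda_A$ and $\Lambda_{B_2}\ge4\Lambda_A$ on $[0,\tau]$. The variable $X=p(B_1)+p(B_2)$ is IFR and at most $p(B)$. By Lemma 4,

$$G(\theta)=\sup_{s\ge0}e^{\theta s}\Pr(X>s)\ge\tfrac14e^{2\Lambda_A(\theta)}\quad\text{for }0\le\theta\le\tau.\tag{2.9}$$

Inequality (2.6) is trivial for $t<0$, so fix $t\ge0$. Let $\theta$ be the right derivative at $t$ of the convex function $-\ln\Pr(X>s)$, with $\theta=\infty$ if $\Pr(X>t)=0$.

*Case 1:* $\theta\le\tau$. The supremum defining $G(\theta)$ is attained at $s=t$. By Markov's inequality and (2.9),

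$$\Pr(p(A)>t)\le e^{\Lambda_A(\theta)-\theta t}\le4G(\theta)e^{-\theta t}=4\Pr(X>t).$$

*Case 2:* $\theta>\tau$. The function $e^{\tau s}\Pr(X>s)$ is non-increasing for $s\ge t$, so $G(\tau)\le e^{\tau t}$. Since $2^d\le\Lambda_A(\tau)<\infty$,

$$\Pr(p(A)>t)\le e^{\Lambda_A(\tau)}/G(\tau)\le4e^{-\Lambda_A(\tau)}\le\xi.$$

In both cases (2.6) holds. □

Our last theorem shows that some dependence on $W$ is needed in Theorem 2. It uses the Min-Rep problem. An instance is a graph on vertices $1,\dots,k$ whose edges are partitioned into non-empty classes $E_1,\dots,E_r$. A vertex set is *feasible* if it contains both ends of some edge in every class, and a smallest feasible set is sought.

Kortsarz (2001) showed that, for every fixed $\gamma\in(0,1)$, approximating Min-Rep within a factor $2^{\log^{1-\gamma}n}$ is NP-hard under quasi-polynomial reductions. Here $n$ is the size of the graph.

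**THEOREM 5.** *Fix $\gamma\in(0,1)$. Unless NP has randomized quasi-polynomial algorithms, no randomized polynomial-time algorithm approximates (1.1) within a factor $2^{\log^{1-\gamma}n}$. This holds for the expected weighted number of tardy jobs, with processing times and due dates that take at most two values each, and with $\log W=O(n\log n)$.*

*Proof.* Given a Min-Rep instance, put $H=2^{k+1}$, $\rho=1/(4kr)$ and $n_s=|E_1|+\dots+|E_s|$. Create the following jobs.

For each vertex $v$ there is a job with weight one and due date $H-1$. Its length is $2^v$ with probability $\rho^v$, and zero otherwise.

For each edge $e\in E_s$ there is a job of length $H$ whose mean cost at integer times is

$$m_e(t)=k\sum_{v\in e}\rho^{-v}I_{\{t\ge n_sH+2^v\}}.$$

This is the tardiness probability for a two-valued due date, multiplied by the weight $k\sum_{v\in e}\rho^{-v}$.

The vertex jobs have total length less than $H$. So a vertex job costs one if it follows some edge job, and zero otherwise.

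Let $A$ be a feasible vertex set. Run the vertex jobs outside $A$, then $E_1,\dots,E_r$, and then $A$. End each $E_s$ with an edge whose ends lie in $A$. The other edges of $E_s$ finish before $n_sH$ and cost nothing. For an end $v$ of the last edge, the time $n_sH+2^v$ is reached only if some vertex $v'>v$ has positive length. This has probability at most $2\rho^{v+1}$. The total cost is therefore at most $|A|+4kr\rho=|A|+1$.

Conversely, take a sequence of cost $c<k$. Let $A$ be the set of vertex jobs that follow some edge job, so that $|A|\le c$. Fix $s$, and let $e$ be the last job among $E_1\cup\dots\cup E_s$. It finishes no earlier than $n_sH$. If it belonged to an earlier class, its cost would exceed $k$, so $e\in E_s$. If an end $v$ of $e$ were outside $A$, then $v$ would precede $e$, and $e$ would cost at least $k\rho^{-v}\rho^v=k$. Hence $A$ is feasible. When $c\ge k$, the whole vertex set is a feasible set of size at most $c$.

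Thus an $\alpha$-approximation for (1.1) gives a $2\alpha$-approximation for Min-Rep. The factor two is absorbed by changing $\gamma$. Finally, $\mathrm{OPT}\ge1$ and all weights are at most $2k(4kr)^k$, so $\log W=O(n\log n)$. □

Remark 2 applies to these instances, so the difficulty does not come from evaluating expected costs. Under the same complexity assumption, the factor $\log(nW)$ in Theorem 2 cannot be replaced by any polynomial in $\log n$ and $\log\log(nW)$.

## 3. Examples of applications

We give two applications, in both of which expected costs are assumed to be available as in (2.1). The first concerns the classical due date objectives. The second revisits a testing problem of Cai and Zhou (2005).

**EXAMPLE 2.** A workshop has $n$ orders with independent processing times of arbitrary distributions. Order $j$ has a weight $w_j$ and a random due date $d_j\ge0$, independent of the processing times.

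For the expected weighted number of tardy orders, $m_j(t)=w_j\Pr(d_j<t)$, and we may take $U=w_{\max}$. For any fixed $c>0$, Theorem 2(i) with $\varepsilon=n^{-c}$ gives a sequence with

$$\sum_jw_j\Pr(C_j>d_j)\le O((1+c)\log^2n)\,\mathrm{OPT}+n^{-c}w_{\max}.$$

The guarantee therefore remains informative when the best sequence makes even one late order unlikely.

For expected weighted tardiness the same bound holds, with the last $w_{\max}$ replaced by $w_{\max}(\mathrm E[p(N)^2])^{1/2}$, provided that this is finite.

**EXAMPLE 3.** Items with independent lifetimes are tested to failure, one after another, on a single facility. The fee $v_j$ for item $j$ falls once its due date has passed, and is lost if the facility fails before the test ends. Cai and Zhou (2005, Example 7) found the best sequence when the lifetimes are exponential and all items share one due date distribution and one rule for reducing the fee.

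Now let each item have its own due date distribution and its own non-increasing, non-negative fee. Let the failure time of the facility have any distribution. As long as these are independent of the lifetimes, the expected loss has the form (1.1) with $U=\max_jv_j$.

Weibull lifetimes with a common shape are stochastically ordered, so Theorem 3 gives the factor $O(\log n)$. If the shapes differ but are all at least one, Theorem 4 applies. Theorem 2 applies to any lifetimes, including mixtures of early defects and wear-out.

Temporary interruptions after which a test resumes are also covered, if they are independent of the lifetimes. Let $\tau(t)$ be the clock time at which the facility has supplied $t$ units of testing. It suffices to replace the loss $f_j(t)$ by $f_j(\tau(t))$.

## 4. Concluding remarks

We have shown that sequencing with general stochastic costs can be approximated without exponential processing times and without compatibility conditions. For arbitrary independent processing times, the ratio is $O(\log n\,\log(nW))$. The dependence on $W$ becomes doubly logarithmic under increasing failure rates, and vanishes under stochastic ordering.

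We have not shown that these ratios are best possible. Theorem 5 uses exponentially large weights, and it leaves open whether a constant factor is attainable for polynomial $W$ or for stochastically ordered jobs.

Our guarantees compare with the best fixed sequence, as in the model of Cai and Zhou. They do not compare with policies that react to observed processing times. Such policies, release dates and parallel machines all require further ideas, since the cost of a job then depends on more than the set of its predecessors.
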